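\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{criterion}[theorem]{Criterion}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tO}{\widetilde O}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hc}{\widehat c}
\newcommand{\bin}{\beta^{\mathrm{in}}}

\title{Compute the Lasso in Input-Sparsity Time\\ via a Two-Resolution Warm-up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao and Huo bound the cost of a Lasso warm-up with $p$ covariates by $p^2O([\log(1/\epsilon)]^2)$, with a hidden constant that diverges as $\epsilon\to0$. We propose a randomized algorithm called \textit{sampled tracking at two resolutions} (STAR). For every design $X$, response, penalty and precision, it uses
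\[
\tO\bigl(\nnz(X)\log(1/\epsilon)+k^3[\log(1/\epsilon)]^2\bigr)
\]
operations. Here $\nnz(X)$ is the number of nonzero entries, and $k$ is a sparse-eigenvalue bound on the number of selected covariates. No lower bound on any eigenvalue is assumed, and the input size is multiplied only by logarithms. For standardized designs with balanced rows and a penalty of the usual statistical size, $k$ can instead be taken to be about the sample size plus the number of nearly active covariates. STAR follows a few correlations accurately and all the others roughly. Its analysis rests on a bound for the quadratic variation of Frank--Wolfe iterates at every time scale.
\end{abstract}

\section{Introduction}

The Lasso \cite{Tib} is often applied to a large sparse design of which only a few columns are selected. Ideally, its cost would be that of reading the data plus that of solving a problem on those few columns. We prove a bound of this form.

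Section \ref{sec:form} fixes the notation and Section \ref{sec:crit} the measure of cost. Section \ref{sec:lit} reviews earlier bounds, and Section \ref{sec:contr} compares them with ours.

\subsection{Problem Formulation}\label{sec:form}

Given $X\in\mathbb R^{n\times p}$, a nonzero $y\in\mathbb R^n$ and $\lambda>0$, put $A=X/\sqrt n$ and $b=y/\sqrt n$. The Lasso minimizes
\[
F(\beta)=f(\beta)+\lambda\|\beta\|_1,\qquad f(\beta)=\tfrac12\|b-A\beta\|_2^2 .
\]
Let $F^*$ be the minimum and $\hb$ a minimizer. The \textit{correlations} at $\beta$ are $c(\beta)=A'(b-A\beta)$. The vector $\hc=c(\hb)$ is the same for all minimizers, and
\begin{equation}\label{eq:kkt}
\|\hc\|_\infty\le\lambda,\qquad \hc\,'\hb=\lambda\|\hb\|_1 .
\end{equation}
For a margin $\gamma\in(0,1]$, the \textit{nearly active set} is $S_\gamma=\{j:|\hc_j|>(1-\gamma)\lambda\}$.

Write $N=\nnz(X)$. We assume that $X$ has no zero row or column, so $N\ge\max\{n,p\}$. The largest column norm and the upper sparse eigenvalues are
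\[
D=\max_j\|A_j\|_2,\qquad \phi(k)=\max_{|S|\le k}\lambda_{\max}(A_S'A_S),\qquad L=\phi(p).
\]
Let $r_i$ be the number of nonzeros in row $i$. The \textit{load} of column $j$ is $\sum_ir_iA_{ij}^2$. Let $\rho_k$ be the $(k+1)$-st largest load, with $\rho_k=0$ if $k\ge p$. The loads of a set $S$ of $k$ columns sum to $\sum_ir_i\|A_{i,S}\|_2^2\le N\phi(k)$. Hence
\begin{equation}\label{eq:rho}
\rho_k\le\min\Bigl\{D^2\max_ir_i,\ N\phi(k)/k\Bigr\}.
\end{equation}

\subsection{Criteria to Measure Computational Efficiency}\label{sec:crit}

\begin{criterion}
The cost of an algorithm is the number of operations needed to pass from $y$ and the list of nonzeros of $X$ to a vector $\beta$ with $F(\beta)-F^*\le\epsilon$. Real arithmetic, square roots, logarithms, comparisons, memory accesses and uniform random draws have unit cost.
\end{criterion}

In particular, $X'X$ is not given for free. We write
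\[
\ell_\epsilon=\log(2+F(0)/\epsilon),\qquad \Lambda=2+D\|b\|_2/\lambda,\qquad \Gamma_0=\|y\|_2^2/(n\lambda^2).
\]
The notation $\tO$ hides a fixed power of $\log(npk\Lambda)$. It hides no dependence on $\epsilon$.

\subsection{Literature Review}\label{sec:lit}

Zhao and Huo \cite{ZH} minimize a sequence of smooth surrogates of $F$. Assuming that the iterates have entries bounded by $B$, they obtain the cost $p^2O([\log(1/\epsilon)]^2)$. Their bound on the condition number contains $(B/\tau)^3$, where the last smoothing parameter $\tau$ must be at most $\epsilon/(\lambda p(2B+1))$. The hidden constant therefore grows like $\epsilon^{-3/2}$. They restrict the result to a warm-up stage and ask whether the lower bound on $\tau$ can be relaxed. Four other lines of work are relevant.

The first uses full gradients. Accelerated methods \cite{Nes,BT} need $O(\epsilon^{-1/2})$ of them. Ouyang \cite{Ouy} recently reduced this to $O((L/\epsilon)^{1/3})$ for quadratics on the unit $\ell_1$ ball. Karmarkar, O'Carroll and Sidford \cite{KOS1,KOS2} obtained a corresponding improvement for matrix games. Safe screening \cite{EVR,FGS} lets one stop such a method at a fixed precision and discard most columns. The small problem that remains can be solved by sketching \cite{NN,PW}.

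The second samples the matrix, and it is the closest to this paper. Clarkson, Hazan and Woodruff \cite{CHW} estimate inner products by $\ell_2$ sampling. Carmon, Jin, Sidford and Tian \cite{CJST1,CJST2} add variance reduction. For normalized $\ell_2$-$\ell_1$ games, their bounds include $N+\sqrt{N\,\mathrm{rcs}}/\epsilon$ up to logarithms, where $\mathrm{rcs}$ is the largest number of nonzeros in a row or column.

The third follows a homotopy in $\lambda$ \cite{XZ,LX}. It converges linearly when the lower sparse eigenvalues are positive. The number of gradients grows with a restricted condition number $\kappa$.

The fourth consists of interior point methods, which need no such assumption. Up to logarithms, linear programs with an $n\times p$ matrix, $n\le p$, can be solved in $N\sqrt n+n^{2.5}$ operations \cite{LS}, or in $np+n^{2.5}$ operations \cite{BLSS,BLL}. Bounds in terms of matrix multiplication time are given in \cite{LSZ,JKZ}.

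\subsection{Our Motivation and Contribution}\label{sec:contr}

Take $D=1$ and $\gamma=1/2$. To make screening safe, a first-order method must reach an objective gap of order $\lambda^2$. The usual analysis then asks for all correlations to within about $\lambda/\Gamma_0$. Yet an error of order $\lambda$ is enough to see that a column is far from active. We show that almost all columns can be followed at this rough resolution throughout.

The resulting cost, from the starting point zero, is
\[
\tO\bigl(N\ell_\epsilon+\rho_k\Gamma_0/\gamma^2+k^3\ell_\epsilon^2\bigr)
\qquad\text{for any } k\ge\max\{|S_\gamma|,\ D^2\Gamma_0/\gamma^2\}.
\]
Section \ref{sec:ex} derives the bound $\tO(N\ell_\epsilon+k^3\ell_\epsilon^2)$ in three settings.
\begin{enumerate}
\item It holds for \textbf{every} instance, with any $k\ge4\phi(k)\Gamma_0$, for example $k=\lceil4L\Gamma_0\rceil$. Compared with \cite{ZH}, the precision is unrestricted, the iterates need no bound, and $p^2$ is replaced by $N+k^3$.
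\item It holds with $k=\tO(n)+|S_\gamma|$ for standardized designs with balanced rows and $\lambda$ at least of order $\|y\|_2/n$. No eigenvalue appears.
\item It holds in sparse regression under the compatibility condition, with $k$ governed by the sparsity of the signal and not by its size.
\end{enumerate}
To our knowledge, no bound of the form ``nearly linear in $N$, plus a polynomial in $k$'' was known for general sparse designs in these settings.

\begin{table}[htbp]
\centering
\caption{Cost of a high-precision solution for $D=1$, $\gamma=1/2$ and $\Gamma_0\ge1$, without logarithms. Bounds proved for games or linear programs are credited with their natural Lasso analogues. The first three methods are not charged for the screened problem.}\label{tab}
\medskip
\begin{tabular}{l|l}
\hline
Method & Order of complexity\\ \hline
Accelerated gradient \cite{Nes} with screening & $N\Gamma_0$\\
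Faster gradient methods \cite{Ouy,KOS1,KOS2} with screening & $N\Gamma_0^{2/3}$\\
Variance reduction \cite{CJST1,CJST2} with screening & $N+\sqrt{N\,\mathrm{rcs}}\;\Gamma_0$\\
Homotopy in $\lambda$ \cite{LX}, when applicable & $N\sqrt\kappa$\\
Interior point methods \cite{LS,BLL} & $\min\{N\sqrt n,\ np\}+n^{2.5}$\\
STAR & $N+\rho_k\Gamma_0+k^3$\\ \hline
\end{tabular}
\end{table}

Table \ref{tab} gives the comparison. Since $\rho_k\le\mathrm{rcs}$, our second term is smaller than that of variance reduction by a factor of at least $\sqrt{N/\mathrm{rcs}}$. For a concrete case, let $p=n^3$, with $n^{3/4}$ nonzeros per column, balanced rows, $\Gamma_0=n$ and $|S_{1/2}|\le n$. Nearly equal columns can make $\kappa$ arbitrarily large. Every earlier entry of the table is then at least $Nn^{1/4}$, while ours is $N$.

Section \ref{sec:alg} describes STAR and Section \ref{sec:comp} states its complexity. Sections \ref{sec:ex} and \ref{sec:disc} contain the three settings and a discussion. Appendix \ref{app:tools} lists the cited tools, and Appendix \ref{app:proofs} contains the proofs.

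\section{The Proposed Algorithm}\label{sec:alg}

As in \cite{ZH}, there is a warm-up stage with outer-loops and inner-loops, followed by an after-warm-up stage. Our warm-up is a Frank--Wolfe iteration \cite{FW} that carries the penalty as an extra variable, as in \cite{HJN}. It accepts a general starting point.

\begin{condition}\label{cond}
The inputs $\bin\in\mathbb R^p$, $\Gamma>0$, $\gamma\in(0,1]$ and $k\in\mathbb N$ satisfy:
\begin{enumerate}
\item $F(\bin)-F^*\le\Gamma\lambda^2$, and $\|\bin-\hb\|_1\le\Gamma\lambda$ for some minimizer $\hb$;
\item $k\ge\max\{\|\bin\|_0,\ |S_\gamma|,\ D^2\Gamma/\gamma^2\}$.
\end{enumerate}
\end{condition}

The first item always holds for $\bin=0$ and $\Gamma=\Gamma_0$, because $\lambda\|\hb\|_1\le F(0)=\Gamma_0\lambda^2/2$. Throughout, $R=\Gamma\lambda$, and $q$ is an odd integer of order $\log(2pk)$ with a sufficiently large constant.

\subsection{Design of the Surrogate Function}

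Let $J$ consist of the support of $\bin$ and the $\min\{k,p\}$ columns of largest load. Thus $|J|\le2k$, and columns outside $J$ have load at most $\rho_k$.

An \textit{atom} is a pair
\[
(v,\pi)=\bigl(z+o,\ \lambda\|z\|_1+\mathrm{price}(o)\bigr).
\]
Here $z$ is supported on $J$ and satisfies $\|z-\bin\|_1\le R$. The vector $o$ is supported outside $J$ and is of one of three kinds:
\begin{itemize}
\item the zero vector, with price $0$;
\item a \textit{single} $\pm Re_j$, with price $\lambda R$;
\item a \textit{bundle} $(R/q)\sum_{l=1}^q\pm e_{j_l}$, with the reduced price $(1-\gamma/2)\lambda R$.
\end{itemize}
An atom is \textit{sound} unless it has a bundle with more than $q/4$ of its indices in $S_\gamma$, counted with multiplicity. It is \textit{stray} if it has a bundle, or a single outside $S_\gamma$. These two notions are used only in the analysis.

The iterates $(\beta,\xi)$ are convex combinations of atoms. The surrogate objective is $f(\beta)+\xi$, and its gap is $E=f(\beta)+\xi-F^*$. The discount on bundles will pay for the errors in the rough correlations. The next lemma shows that it does not lower the minimum.

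\begin{lemma}\label{lem:sur}
A sound atom has $\pi-\hc\,'v\ge0$, and a sound stray atom has $\pi-\hc\,'v\ge\gamma\lambda R/4$. For a convex combination $(\beta,\xi)$ of sound atoms,
\begin{equation}\label{eq:gap}
E=\tfrac12\|A(\beta-\hb)\|_2^2+(\xi-\hc\,'\beta),
\end{equation}
and both terms are nonnegative.
\end{lemma}
\begin{proof}See Appendix \ref{pf:sur}.\end{proof}

\subsection{Design of Outer-loops}

We start from the atom $(\bin,\lambda\|\bin\|_1)$ and the bound $\Delta=\Gamma\lambda^2$ on $E$. Each outer-loop halves $\Delta$. The warm-up ends once $\Delta$ is at most
\[
\epsilon_w=\gamma^2\lambda^2/(32D^2).
\]
There are $O(\log 2k)$ outer-loops, since $\Gamma\lambda^2/\epsilon_w\le32k$.

An outer-loop first computes the correlations exactly. It then runs $T$ inner-loops, where $T$ is the least power of two that is at least $\max\{4,128D^2R^2/\Delta\}$. Its other parameters are
\begin{equation}\label{eq:par}
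h=\frac2T,\qquad H=\log_2T,\qquad \eta=\frac{\Delta}{32R},\qquad \tau=\frac{\gamma\lambda}{12H}.
\end{equation}
Within an outer-loop we write $(\beta_t,\xi_t)$, $E_t$ and $c_t=c(\beta_t)$ for $0\le t\le T$.

\subsection{Design of Inner-loops}\label{sec:inner}

Inner-loop $t$ uses a rough estimate $\bar c_t$ and a fine estimate $\tilde c_t$, which should satisfy
\begin{equation}\label{eq:acc}
\max_{j\notin J}|\bar c_{t,j}-c_{t,j}|\le\gamma\lambda/4,\qquad \|\tilde c_t-c_t\|_\infty\le\eta .
\end{equation}
Let $W_t$ consist of the $8k$ indices outside $J$ with the largest $|\bar c_{t,j}|$, with ties broken by index. Draw one bundle by taking $q$ independent uniform indices from $W_t$, each with the sign of its rough correlation (zero counts as positive). If at most $8k$ indices lie outside $J$, let $W_t$ contain them all and draw no bundle.

The \textit{menu} consists of the atoms whose part $o$ is zero, a single in $W_t$, or the drawn bundle. Choose $(v_t,\pi_t)$ to minimize $\pi-\tilde c_t'v$ over the menu, and set
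\begin{equation}\label{eq:step}
(\beta_{t+1},\xi_{t+1})=(1-h)(\beta_t,\xi_t)+h(v_t,\pi_t).
\end{equation}
Only the entries of $\tilde c_t$ in $J\cup W_t$ are needed. The choices of $z$ and $o$ separate. The objective for $z$ is a sum of convex piecewise linear functions of single coordinates, so we spend the budget $R$ on the steepest descending pieces first. Given the estimates, the choice takes $\tO(k)$ operations.

We call an inner-loop \textit{accurate} if \eqref{eq:acc} holds and all atoms on its menu are sound.

\subsection{Design of the Two Estimates}\label{sec:est}

We split time dyadically, as in \cite{BLSS}. For $1\le t<T$, let $t^-$ be $t$ minus the largest power of two dividing $t$, and put
\[
u_t=A(\beta_t-\beta_{t^-}).
\]
Let $\mathcal C(t)$ be the set of positive terms of the sequence $t,t^-,(t^-)^-,\dots$, with $\mathcal C(0)=\emptyset$. Then $|\mathcal C(t)|\le H$ and $c_t=c_0-\sum_{l\in\mathcal C(t)}A'u_l$.

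We estimate $A'u$ by a weighted Poisson form of the sampling in \cite{CHW}. Given weights $\omega_i>0$ and an intensity $\theta$, draw independent counts $\nu_i\sim\mathrm{Poisson}(\theta u_i^2/\omega_i)$, and put
\[
Y_j=\frac1\theta\sum_{i:\,u_i\ne0}\nu_i\frac{\omega_iA_{ij}}{u_i}.
\]
Then
\begin{equation}\label{eq:var}
\mathbb EY_j=A_j'u,\qquad \operatorname{Var}Y_j\le\frac1\theta\sum_i\omega_iA_{ij}^2 .
\end{equation}
At time $t$ we take coordinatewise medians of $q$ independent copies of $Y$ for $u=u_t$, in two ways.
\begin{itemize}
\item The fine vector $\tilde Y_t$ uses $\omega_i=1$ and $\theta=\tilde\theta:=4D^2H^2/\eta^2$. We store the samples and evaluate an entry only when it is needed.
\item The rough vector $\bar Y_t$ uses $\omega_i=r_i+k$ and $\theta=\bar\theta:=4(\rho_k+kD^2)/\tau^2$. It is formed explicitly, as a sparse vector on the indices outside $J$. Medians of absolute value at most $2\tau$ are replaced by zero.
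\end{itemize}
The two estimates are
\[
\tilde c_t=c_0-\sum_{l\in\mathcal C(t)}\tilde Y_l,\qquad \bar c_t=c_0-\sum_{l\in\mathcal C(t)}\bar Y_l .
\]
The vectors $u_t$ are never formed. Appendix \ref{pf:warm} draws the counts from a tree of norm sketches, an idea also used in \cite{BLL}.

\subsection{Summary of the Proposed STAR Algorithm}

Algorithm \ref{alg} collects the steps. Its last two lines are the after-warm-up stage, which consists of safe screening \cite{FGS} and a sketched Hessian iteration \cite{PW}.

\begin{algorithm}[htbp]
\caption{Sampled tracking at two resolutions (STAR)}\label{alg}
\KwIn{$X,y,\lambda,\epsilon$, and $\bin,\Gamma,\gamma,k$ as in Condition \ref{cond}}
Form $J$ and the sampling trees; set $(\beta,\xi)=(\bin,\lambda\|\bin\|_1)$ and $\Delta=\Gamma\lambda^2$\;
\While{$\Delta>\epsilon_w$}{
Set $(\beta_0,\xi_0)=(\beta,\xi)$; compute $c_0$, $T$ and the parameters \eqref{eq:par}\;
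\For{$t=0,\dots,T-1$}{
If $t\ge1$, draw the fine and rough samples for $u_t$\;
Update $\bar c_t$ and $W_t$; evaluate $\tilde c_t$ on $J\cup W_t$\;
Form the menu, choose $(v_t,\pi_t)$ and apply \eqref{eq:step}\;
}
Set $(\beta,\xi)=(\beta_T,\xi_T)$ and halve $\Delta$\;
}
Set $Q=\{j:|c_j(\beta)|\ge(1-\gamma/2)\lambda\}$; if $|Q|>k$, return $\bin$\;
Return an $\epsilon$-solution of the Lasso on the columns in $Q$ (Appendix \ref{pf:after})\;
\end{algorithm}

\section{Order of Complexity of the STAR Algorithm}\label{sec:comp}

Assume Condition \ref{cond}. We bound in turn the progress of an outer-loop, the movement of its iterates, and the cost of each stage.

\begin{lemma}[Progress of an outer-loop]\label{lem:prog}
Suppose that an outer-loop starts at a convex combination of sound atoms with $E_0\le\Delta$, and that its inner-loops are accurate. Then $E_t\le\Delta$ for all $t$, and $E_T\le\Delta/2$. The number $V$ of inner-loops that choose a stray atom satisfies $h\gamma\lambda RV\le32\Delta$ and $V=O(k)$.
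\end{lemma}

The number of samples is proportional to $\sum_t\|u_t\|_2^2$. The next lemma is therefore the key estimate.

\begin{lemma}[Quadratic variation]\label{lem:qv}
Under the hypotheses of Lemma \ref{lem:prog}, every divisor $m$ of $T$ satisfies
\[
\sum_{i=0}^{T/m-1}\|A(\beta_{(i+1)m}-\beta_{im})\|_2^2\le300\Delta .
\]
Consequently, $\sum_{t=1}^{T-1}\|u_t\|_2^2\le300H\Delta$.
\end{lemma}

\begin{lemma}[Cost of the warm-up stage]\label{lem:warm}
With probability at least $0.95$, all inner-loops are accurate and the warm-up takes $\tO(N+\rho_k\Gamma/\gamma^2+k^3)$ operations.
\end{lemma}

\begin{lemma}[Cost of the after-warm-up stage]\label{lem:after}
If all inner-loops are accurate, then $Q\subseteq S_\gamma$, and $Q$ contains the support of every minimizer. With probability at least $0.99$, another $\tO(N\ell_\epsilon+k^3\ell_\epsilon^2)$ operations give a vector $\beta$ supported on $Q$ with $F(\beta)-F^*\le\epsilon$.
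\end{lemma}

These lemmas are proved in Appendices \ref{pf:prog}--\ref{pf:after}. Together they give the main result.

\begin{theorem}[Main theorem]\label{thm}
Let $X$, $y$, $\lambda$ and $\epsilon>0$ be arbitrary, and let the inputs satisfy Condition \ref{cond}. Within
\[
\tO\left(\nnz(X)\,\ell_\epsilon+\frac{\rho_k\Gamma}{\gamma^2}+k^3\ell_\epsilon^2\right)
\]
operations, STAR returns a vector $\beta$ with at most $k$ nonzero entries. With probability at least $0.9$, it satisfies $F(\beta)-F^*\le\epsilon$.
\end{theorem}
\begin{proof}
Combine Lemmas \ref{lem:warm} and \ref{lem:after}. A run that exceeds the sum of their bounds is stopped and returns $\bin$.
\end{proof}

\begin{remark}\label{rem}
Taking the best of $O(\log(1/\delta))$ runs lowers the failure probability to $\delta$. Also, $k$ need not be known. One can interleave runs for $O(\log 2p)$ values of $k$ and stop when a duality gap certifies the precision. With probability at least $0.9$, this happens within the bound of Theorem \ref{thm} for the best admissible $k$. See Appendix \ref{pf:rem}.
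\end{remark}

\section{Examples}\label{sec:ex}

In each of the following settings, the middle term of Theorem \ref{thm} is absorbed by the input size. The proofs are in Appendix \ref{pf:cor}. Each conclusion holds with probability at least $0.9$.

\subsection{Example 1: Arbitrary Data}

Upper sparse eigenvalues are the standard tool for bounding the size of the Lasso support \cite{BRT,BC}. The same bound controls the cost.

\begin{corollary}\label{cor1}
Suppose that $k\ge4\phi(k)\|y\|_2^2/(n\lambda^2)$. Then precision $\epsilon$ is reached in $\tO(N\ell_\epsilon+k^3\ell_\epsilon^2)$ operations. The value $k=\lceil4L\|y\|_2^2/(n\lambda^2)\rceil$ is always admissible.
\end{corollary}

\subsection{Example 2: Standardized Designs at the Statistical Penalty}

\begin{corollary}\label{cor2}
Suppose that $D\le1$, $\max_ir_i\le aN/n$, $\lambda\ge\|y\|_2/(an)$ and $\gamma\ge1/a$, where $a$ is a fixed power of $\log(2np)$. Then precision $\epsilon$ is reached in $\tO(N\ell_\epsilon+(n+|S_\gamma|)^3\ell_\epsilon^2)$ operations.
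\end{corollary}

This covers the usual penalty $\lambda\asymp\sigma\sqrt{\log p/n}$ at a bounded signal-to-noise ratio. The set $S_\gamma$ refers only to the solution. The number of nearly active columns at intermediate iterates is unrestricted.

\subsection{Example 3: Sparse Linear Regression}

A homotopy in $\lambda$, as in \cite{XZ}, removes the polynomial dependence on the size of the signal. We use the compatibility condition \cite{GB}.

\begin{corollary}\label{cor3}
Let $y=X\beta^*+w$ with $\|X'w\|_\infty/n\le\lambda/4$, where $\beta^*$ has support $S$ of size $s\ge1$. Suppose that
\[
\psi^2\|d_S\|_1^2\le s\|Ad\|_2^2\quad\text{whenever}\quad\|d_{S^c}\|_1\le3\|d_S\|_1 .
\]
Given $s/\psi^2$ and an integer $k\ge192\,\phi(k)s/\psi^2$, precision $\epsilon$ is reached in $\tO(N\ell_\epsilon+k^3\ell_\epsilon^2)$ operations.
\end{corollary}

Columns outside $S$ may coincide here, so the lower sparse eigenvalues used in \cite{XZ,LX} may vanish. The ratio $\phi(k)/\psi^2$ enters polynomially only in the additive term.

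\section{Discussion}\label{sec:disc}

\subsection{The Need for an Additive Term}

Corollary \ref{cor1} contains least squares with $\Omega(k)$ unknowns and any condition number. Consider $\min_x\frac12\|g-Bx\|_2^2$ with $m$ unknowns, where $B$, $g$ and some solution have norm at most one. Take $\lambda=1$, $e=\mathbf 1/\sqrt{2m}\in\mathbb R^m$, and
\[
A=\begin{pmatrix}B&-B\\ e'&e'\end{pmatrix},\qquad b=\begin{pmatrix}g\\1+\sqrt{2m}\end{pmatrix}.
\]
For $\beta=(x_1,x_2)$, up to an additive constant,
\[
F(\beta)=\tfrac12\|g-B(x_1-x_2)\|_2^2+\tfrac12\bigl(1-\mathbf 1'\beta/\sqrt{2m}\bigr)^2+\bigl(\|\beta\|_1-\mathbf 1'\beta\bigr).
\]
The last two terms are nonnegative. They can be made zero for any prescribed $x_1-x_2$ of norm at most one. Also, $L\le3$ and $\Gamma_0=O(m)$. Reducing the additive term below the cost of dense $k\times k$ least squares would therefore speed up least squares itself. We do not know whether our exponent $3$ can be lowered to the matrix multiplication exponent.

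\subsection{Scope of the Result}

The bound is nearly linear when $k^3$ and $\rho_k\Gamma/\gamma^2$ are at most $N$. It need not improve on earlier methods when $k$ is large, for instance when most columns are nearly active or when $\lambda$ is very small and the signal is not sparse. STAR is randomized, whereas the algorithm of \cite{ZH} is deterministic. The analysis assumes exact arithmetic, and we report no numerical experiments.

\appendix

\section{Three Cited Results}\label{app:tools}

\begin{description}
\item[(T1) Random projections \cite{Ach}.] For $\zeta,\delta\in(0,1/2)$, there is $m=O(\zeta^{-2}\log(1/\delta))$ such that a matrix $\Pi$ with $m$ rows and independent uniform entries $\pm m^{-1/2}$ has the following property. For each fixed $u$, with probability at least $1-\delta$, we have $\bigl|\|\Pi u\|_2^2-\|u\|_2^2\bigr|\le\zeta\|u\|_2^2$.

\item[(T2) Sparse embeddings \cite{NN}.] One can draw a matrix $\Omega$ with $\tO(k)$ rows and $\tO(1)$ nonzeros per column with the following property. For each fixed subspace of dimension at most $k$, with probability at least $0.99$, all its vectors satisfy $\frac56\|u\|_2\le\|\Omega u\|_2\le\frac76\|u\|_2$.

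\item[(T3) The barrier method {\cite[Section 11.5]{BV}}.] Suppose that the values of a convex quadratic on a box in $\mathbb R^m$ differ by at most a known number $U$. The logarithmic barrier method, started at the center of the box with objective weight $1/U$, minimizes it to within $\delta$ in $O(\sqrt m\log(2+mU/\delta))$ Newton steps. Each step costs $O(m^{2.4})$ operations by fast matrix multiplication \cite{CW}.
\end{description}

\section{Proofs}\label{app:proofs}

We repeatedly use the exact expansion
\begin{equation}\label{eq:exp}
f(\beta+d)=f(\beta)-c(\beta)'d+\tfrac12\|Ad\|_2^2 .
\end{equation}

\subsection{Proof of Lemma \ref{lem:sur}}\label{pf:sur}

By \eqref{eq:kkt}, $\lambda\|z\|_1-\hc\,'z\ge0$. A single at index $j$ contributes at least $R(\lambda-|\hc_j|)$ to $\pi-\hc\,'v$. This is nonnegative, and it is at least $\gamma\lambda R$ if $j\notin S_\gamma$. The bundle of a sound atom satisfies
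\[
\hc\,'o\le\lambda R\bigl(\tfrac14+\tfrac34(1-\gamma)\bigr)=\mathrm{price}(o)-\gamma\lambda R/4 .
\]
This proves the claims about atoms, and $\xi-\hc\,'\beta\ge0$ follows by linearity. Finally, \eqref{eq:gap} follows from \eqref{eq:exp} at $\hb$ and the identity $F^*=f(\hb)+\hc\,'\hb$. \qed

\subsection{Proof of Lemma \ref{lem:prog}}\label{pf:prog}

Let $\val(c)$ be the minimum of $\pi-c'v$ over all atoms without a bundle, and put
\[
G_t=\xi_t-c_t'\beta_t-\val(c_t).
\]
By Condition \ref{cond}, $\|\hb_J-\bin_J\|_1\le R$ and $\|\hb_{J^c}\|_1\le R$. So $(\hb,\lambda\|\hb\|_1)$ is a convex combination of atoms without a bundle. With \eqref{eq:exp}, this gives
\begin{equation}\label{eq:GE}
G_t\ge\xi_t-\lambda\|\hb\|_1+c_t'(\hb-\beta_t)\ge E_t\ge0 .
\end{equation}

\textit{The menu loses nothing.} Suppose that $j\notin J\cup W_t$, and let $o$ be the drawn bundle. Every index of $W_t$ has a rough correlation of absolute value at least $|\bar c_{t,j}|$. Using \eqref{eq:acc} twice,
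\[
\mathrm{price}(o)-c_t'o\le R\Bigl(\lambda-\frac{\gamma\lambda}2-|\bar c_{t,j}|+\frac{\gamma\lambda}4\Bigr)\le R(\lambda-|c_{t,j}|).
\]
Thus the bundle is at least as good as every omitted single. The minimum of $\pi-c_t'v$ over the menu is therefore at most $\val(c_t)$. The vectors of any two atoms are within $\ell_1$ distance $4R$, so
\[
\pi_t-c_t'v_t\le\val(c_t)+4R\eta .
\]

\textit{Descent.} We also have $\|A(v_t-\beta_t)\|_2\le4DR$. By \eqref{eq:step}, \eqref{eq:exp} and \eqref{eq:par},
\begin{equation}\label{eq:desc}
E_{t+1}\le E_t-hG_t+4hR\eta+8h^2D^2R^2\le E_t-hG_t+h\Delta/4 .
\end{equation}
Together with \eqref{eq:GE}, this yields $E_t\le\Delta/4+\frac34(1-h)^t\Delta$. Since $hT=2$, both bounds on the gap follow. Summing \eqref{eq:desc} also gives
\begin{equation}\label{eq:sumG}
h\sum_{t<T}G_t\le3\Delta/2 .
\end{equation}

\textit{Stray atoms.} Since $h\le1/2$, each atom chosen in this outer-loop has weight at least $h(1-h)^T\ge h/16$ in $(\beta_T,\xi_T)$. Lemma \ref{lem:sur} gives
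\[
V\cdot\frac h{16}\cdot\frac{\gamma\lambda R}4\le\xi_T-\hc\,'\beta_T\le\frac\Delta2 .
\]
This is the first bound on $V$. If $T=4$, then $V\le4$. Otherwise $T\le256D^2R^2/\Delta$, and hence $V\le4096D^2\Gamma/\gamma\le4096k$. \qed

\subsection{Proof of Lemma \ref{lem:qv}}\label{pf:qv}

Put $\chi_l=h\gamma\lambda R/2$ if inner-loop $l$ chooses a bundle, and $\chi_l=0$ otherwise. Lemma \ref{lem:prog} gives $\sum_l\chi_l\le16\Delta$. At full price, a bundle is an average of singles. Hence, for all times $a$ and $l$,
\[
(\pi_l-\xi_a)-c_a'(v_l-\beta_a)\ge-G_a-\chi_l/h .
\]
For $a<t$, unrolling \eqref{eq:step} gives
\[
(\beta_t-\beta_a,\ \xi_t-\xi_a)=\sum_{l=a}^{t-1}h(1-h)^{t-1-l}\,(v_l-\beta_a,\ \pi_l-\xi_a).
\]
Each weight is at most $h$, and $G_a\ge0$. Expanding $f$ at $\beta_a$ therefore yields
\[
E_t-E_a\ge\tfrac12\|A(\beta_t-\beta_a)\|_2^2-(t-a)hG_a-\sum_{l=a}^{t-1}\chi_l .
\]
On the other hand, $E_t-E_a\le(t-a)h\Delta/4$ by \eqref{eq:desc}. So
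\begin{equation}\label{eq:move}
\tfrac12\|A(\beta_t-\beta_a)\|_2^2\le(t-a)h\Bigl(G_a+\frac\Delta4\Bigr)+\sum_{l=a}^{t-1}\chi_l .
\end{equation}

Fix $i\ge1$, and choose $a$ to minimize $G_a$ over the preceding block $(i-1)m\le a<im$. Apply \eqref{eq:move} with $t=im$ and with $t=(i+1)m$. In both cases $t-a\le2m$. The triangle inequality gives
\[
\|A(\beta_{(i+1)m}-\beta_{im})\|_2^2\le8\Biggl[2h\sum_{l=(i-1)m}^{im-1}G_l+\frac{mh\Delta}2+\sum_{l=(i-1)m}^{(i+1)m-1}\chi_l\Biggr].
\]
By \eqref{eq:sumG} and $hT=2$, the sum over $i\ge1$ is at most $8(3+1+32)\Delta=288\Delta$. The term $i=0$ is at most $8\Delta$, because $\|A(\beta_t-\hb)\|_2^2\le2\Delta$ for all $t$.

Finally, each $u_t$ is a different increment at one of the $H$ scales $m=1,2,4,\dots,T/2$. Summing over these scales proves the last claim. \qed

\subsection{Proof of Lemma \ref{lem:warm}}\label{pf:warm}

\textit{Step 1: the sampler.} Fix one of the two weight vectors, and let $B=\operatorname{diag}(\omega_i^{-1/2})A$. A request consists of a sparse vector $d$ and an intensity $\theta$. It asks for independent counts with laws $\mathrm{Poisson}(\theta g_i^2)$, where $g=Bd$.

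Place the rows at the leaves of a complete binary tree of depth $d_0=\lceil\log_2n\rceil$, padding with zero rows. Draw $\Pi$ as in (T1), with $\zeta=1/(8d_0+8)$ and with $\delta$ a sufficiently small inverse polynomial in $2npk$.

For a node $x$, let $B_x$ consist of the rows below $x$, and let $\Pi_x$ consist of the matching columns of $\Pi$. Store the nonzero columns of $\Pi_xB_x$ in a search tree. Each nonzero of $B$ contributes to $d_0+1$ nodes, so this takes $\tO(N)$ operations. Afterwards, the number
\[
w_x=\|\Pi_xB_xd\|_2^2
\]
can be computed in $\tO(1+\|d\|_0)$ operations. So can any single entry of $g$ or of $Ad$.

A \textit{walk} descends from the root, choosing each child with probability proportional to its value $w_x$. It is discarded if both values are zero. Let $P_i$ be the probability of reaching leaf $i$, which the walk computes along its path. To answer a request, launch a $\mathrm{Poisson}(2\theta w_{\mathrm{root}})$ number of independent walks. Accept a walk that ends at $i$ with probability
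\[
\min\bigl\{1,\ g_i^2/(2w_{\mathrm{root}}P_i)\bigr\},
\]
and return the numbers of accepted walks at the leaves.

Call the request \textit{regular} if $\bigl|w_x-\|B_xd\|_2^2\bigr|\le\zeta\|B_xd\|_2^2$ at every node. For a regular request, multiplying the branching probabilities gives
\[
2w_{\mathrm{root}}P_i\ge2(1-\zeta)\Bigl(\frac{1-\zeta}{1+\zeta}\Bigr)^{d_0}g_i^2\ge g_i^2 .
\]
By Poisson thinning, the returned counts then have exactly the requested law, which does not depend on $\Pi$. The expected number of walks is at most $3\theta\|g\|_2^2$.

\textit{Step 2: adaptivity.} Consider an ideal run in which all counts are drawn from their exact laws, independently of the two matrices $\Pi$. Its requests are independent of these matrices. Since $\Delta>\epsilon_w$, we have $T=O(k^2)$, so there are $O(qk^2\log2k)$ requests in all. By (T1) and a union bound over requests and nodes, all of them are regular with probability at least $0.99$.

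The iterates depend on the samplers only through the returned counts. For fixed matrices $\Pi$, the real and ideal runs can therefore be coupled to agree until the first irregular request. Hence, with probability at least $0.99$, the two runs agree throughout and all requests are regular.

\textit{Step 3: accuracy.} In the ideal run, condition on the history that determines $u_t$. By \eqref{eq:var} and Chebyshev's inequality, one fine copy of $Y_j$ has error at most $\eta/H$ with probability at least $3/4$. For $j\notin J$, we have $\sum_i(r_i+k)A_{ij}^2\le\rho_k+kD^2$. So one rough copy has error at most $\tau$ with probability at least $3/4$.

By Hoeffding's inequality, each median exceeds its error bound with probability at most $e^{-q/8}$. Replacing small rough medians by zero raises their error to at most $3\tau=\gamma\lambda/(4H)$. If no median fails, summing over $\mathcal C(t)$ gives \eqref{eq:acc}.

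Whenever a bundle is drawn, at most one eighth of $W_t$ lies in $S_\gamma$. The menu is thus unsound with probability at most $e^{-q/32}$. By the choice of $q$, no median and no menu fails, with probability at least $0.99$.

Let $\mathcal G$ be the intersection of this event with that of Step 2. On $\mathcal G$, Lemmas \ref{lem:prog} and \ref{lem:qv} apply to every outer-loop, by induction. Only stray atoms bring in indices outside $J\cup S_\gamma$, and each brings at most $q$. So every iterate has $O(kq\log2k)=\tO(k)$ nonzeros, and each walk costs $\tO(k)$ operations.

\textit{Step 4: the number of samples.} We use the following fact. If $Z_t\ge0$ has conditional mean $\mu_t$ given the past, then for $U,a>0$,
\begin{equation}\label{eq:markov}
\mathbb P\Bigl(\sum_t\mu_t\le U,\ \sum_tZ_t>aU\Bigr)\le1/a .
\end{equation}
To see this, stop just before the sum of the $\mu_t$ exceeds $U$, and apply Markov's inequality.

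Fix an outer-loop. On $\mathcal G$, the conditional mean numbers of fine walks sum to at most
\[
3q\tilde\theta\sum_t\|u_t\|_2^2=\tO(D^2\Delta/\eta^2)=\tO(T).
\]
For the rough sampler, charge $k$ for each walk and $r_i$ for each acceptance of row $i$. The conditional mean charge at time $t$ is at most
\[
q\bar\theta\sum_i\frac{(3k+r_i)\,u_{t,i}^2}{r_i+k}\le3q\bar\theta\|u_t\|_2^2 .
\]
Since $\Delta\le\Gamma\lambda^2$, these means sum to $\tO(\bar\theta\Delta)=\tO(\rho_k\Gamma/\gamma^2+k^2)$.

Apply \eqref{eq:markov} to both sums in every outer-loop, with $a$ a large multiple of $\log2k$. Outside a further event of probability $0.01$, the actual totals obey the same $\tO$ bounds.

\textit{Step 5: the operation count.} The exact correlations and the search tree below cost $\tO(N)$ per outer-loop. The requests, menus and iterate updates cost $\tO(kT)$, apart from the walks and the evaluation of the estimates. The fine walks also cost $\tO(kT)$.

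Keep $\bar c_t$ in a search tree ordered by absolute value. The vector $\bar Y_l$ is supported on the columns that meet its sampled rows. Each index $l$ enters $\mathcal C(t)$ once and leaves it at most once. Hence drawing, forming, adding and removing all the rough vectors costs $\tO(1)$ times the total rough charge.

It remains to evaluate the fine estimates. Put $\alpha=D^2\Delta/(\gamma\lambda)^2$, so that $1/32<\alpha\le k$. If $\bar Y_l\ne0$, some rough median exceeds $2\tau$ in absolute value. On $\mathcal G$ this forces $D\|u_l\|_2>\tau$. By Lemma \ref{lem:qv}, it happens for at most $300H\Delta D^2/\tau^2=\tO(\alpha)$ indices $l$. So the outer-loop splits into $\tO(\alpha)$ intervals on which $W_t$ is constant.

Within one such interval, evaluate each needed $\tilde Y_l$ once on $J\cup W_t$ and cache it. There are $\tO(T)$ fine samples in the whole outer-loop, so this costs $\tO(kT)$ per interval. Finally,
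\[
\alpha T=O\bigl(\alpha+D^4\Gamma^2/\gamma^2\bigr)=O(k^2).
\]
One outer-loop thus costs $\tO(N+\rho_k\Gamma/\gamma^2+k^3)$. There are $O(\log2k)$ outer-loops, and the total failure probability is at most $0.03$. \qed

\subsection{Proof of Lemma \ref{lem:after}}\label{pf:after}

At the end of the warm-up, $E\le\epsilon_w$. By \eqref{eq:gap},
\[
\|c(\beta)-\hc\|_\infty\le D\sqrt{2\epsilon_w}=\gamma\lambda/4 .
\]
An index in the support of a minimizer has $|\hc_j|=\lambda$, so it belongs to $Q$. An index in $Q$ has $|\hc_j|\ge(1-3\gamma/4)\lambda$, so it belongs to $S_\gamma$. In particular, $|Q|\le k$. If $Q$ is empty, return zero. From now on, all coefficient vectors are indexed by $Q$.

Draw $\Omega$ as in (T2) and form $M=(6/5)^2(\Omega A_Q)'(\Omega A_Q)$. This takes $\tO(N+k^3)$ operations. With probability at least $0.99$,
\[
A_Q'A_Q\preceq M\preceq2A_Q'A_Q .
\]
The box $\mathcal B=\{\beta:\|\beta\|_\infty\le F(0)/\lambda\}$ contains $\hb$. For $\beta\in\mathcal B$, define
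\[
F_\beta(x)=f(\beta)-c(\beta)'(x-\beta)+\tfrac12(x-\beta)'M(x-\beta)+\lambda\|x\|_1 .
\]
Then $F_\beta\ge F$. With $d=\hb-\beta$, expansion \eqref{eq:exp} gives
\[
F_\beta(\beta+d/2)\le f(\beta)-\tfrac12c(\beta)'d+\tfrac14\|A_Qd\|_2^2+\tfrac\lambda2\bigl(\|\beta\|_1+\|\hb\|_1\bigr)=\tfrac12\bigl(F(\beta)+F^*\bigr).
\]
So a point $\beta^+$ that minimizes $F_\beta$ over $\mathcal B$ to within $\epsilon/4$ satisfies
\[
F(\beta^+)-F^*\le\tfrac12(F(\beta)-F^*)+\epsilon/4 .
\]
Starting from zero, $O(\ell_\epsilon)$ such steps reach precision $\epsilon$.

Each step needs the correlations, which cost $O(N)$. To minimize $F_\beta$, write $x=x_1-x_2$ with all entries of $x_1,x_2$ in $[0,F(0)/\lambda]$, and replace $\|x\|_1$ by $\mathbf 1'(x_1+x_2)$. This gives a convex quadratic on a box that bounds $F_\beta(x)$ from above and has the same minimum. Its values differ by $O(k^2\Lambda^2F(0))$. By (T3), it is minimized to within $\epsilon/4$ in $\tO(k^{2.9}\ell_\epsilon)$ operations. \qed

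\subsection{Proof of Remark \ref{rem}}\label{pf:rem}

Objective values cost $O(N)$ to compute, so the best of several runs can be selected. For the second claim, given $\beta$, put
\[
\vartheta=\frac{b-A\beta}{\max\{1,\|c(\beta)\|_\infty/\lambda\}} .
\]
Weak duality gives $b'\vartheta-\frac12\|\vartheta\|_2^2\le F^*$, with equality at $\widehat\vartheta=b-A\hb$. The resulting duality gap costs $O(N)$ operations to compute.

Suppose that $F(\beta)-F^*\le\delta\le F(0)$. By \eqref{eq:exp} and \eqref{eq:kkt}, $\|A(\beta-\hb)\|_2\le\sqrt{2\delta}$. So the denominator above is at most $1+D\sqrt{2\delta}/\lambda$, and the numerator has norm at most $2\|b\|_2$. Hence $\|\vartheta-\widehat\vartheta\|_2=O(\Lambda\sqrt\delta)$, and the duality gap is $O(\Lambda\sqrt{F(0)\delta})$.

We may assume that $\epsilon\le F(0)$. Running STAR to a precision $\delta$ equal to a small multiple of $\epsilon^2/(\Lambda^2F(0))$ then yields a certificate of precision $\epsilon$, and $\ell_\delta=\tO(\ell_\epsilon)$.

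Start from $k=\lceil\max\{\|\bin\|_0,D^2\Gamma/\gamma^2\}\rceil$ and double until $k\ge p$. For every admissible $k$, one of these values is admissible, is at most $2k$, and has no larger $\rho_k$. Interleaving the runs costs a factor $O(\log2p)$. \qed

\subsection{Proofs of the Corollaries}\label{pf:cor}

\textit{Corollary \ref{cor1}.} Take $\bin=0$, $\Gamma=\Gamma_0$ and $\gamma=1/2$. If $S_{1/2}$ contained a set $S$ of $k$ indices, then
\[
k\lambda^2/4<\|A_S'(b-A\hb)\|_2^2\le\phi(k)\|b\|_2^2,
\]
contrary to the hypothesis. Also, $4D^2\Gamma_0\le k$, since $D^2=\phi(1)$. So Condition \ref{cond} holds. By \eqref{eq:rho}, $4\rho_k\Gamma_0\le N$. Apply Theorem \ref{thm}. \qed

\medskip
\textit{Corollary \ref{cor2}.} Take $\bin=0$ and $\Gamma=\Gamma_0\le a^2n$. The value $k=\max\{|S_\gamma|,\lceil a^4n\rceil\}$ is admissible. By \eqref{eq:rho}, $\rho_k\Gamma_0/\gamma^2\le a^5N$. Apply Theorem \ref{thm} and Remark \ref{rem}. \qed

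\medskip
\textit{Corollary \ref{cor3}.} Put $\Gamma_*=s/\psi^2$, and let $F^\mu$ be the objective with penalty $\mu\ge\lambda$. For any $\beta$, with $d=\beta-\beta^*$, the noise bound and the triangle inequality give
\[
F^\mu(\beta)-F^\mu(\beta^*)\ge\tfrac12\|Ad\|_2^2+\tfrac\mu4\|d\|_1+\tfrac\mu2\bigl(\|d_{S^c}\|_1-3\|d_S\|_1\bigr).
\]
If the last term is negative, the compatibility condition applies and bounds it below by $-\frac32\mu\sqrt{\Gamma_*}\|Ad\|_2$. In all cases, therefore,
\begin{equation}\label{eq:comp}
F^\mu(\beta)-F^\mu(\beta^*)\ge\tfrac14\|Ad\|_2^2+\tfrac\mu4\|d\|_1-\tfrac94\Gamma_*\mu^2 .
\end{equation}
Call $\beta$ \textit{$\mu$-good} if $F^\mu(\beta)\le\min F^\mu+\frac34\Gamma_*\mu^2$. By \eqref{eq:comp}, a $\mu$-good vector has
\[
\|Ad\|_2^2\le12\Gamma_*\mu^2,\qquad \|d\|_1\le12\Gamma_*\mu .
\]

Take $\gamma=1/2$. At a minimizer of $F^\mu$, every nearly active index has $|A_j'Ad|>\mu/4$. If there were $k$ such indices, then $k\mu^2/16<12\phi(k)\Gamma_*\mu^2$, contrary to the hypothesis. So the nearly active set has fewer than $k$ elements.

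Now let $\bin$ be $2\mu$-good, with at most $k$ nonzeros. Then $\|\bin-\beta^*\|_1\le24\Gamma_*\mu$, so $\bin$ is within $\ell_1$ distance $36\Gamma_*\mu$ of every minimizer of $F^\mu$. Moreover,
\[
F^\mu(\bin)-F^\mu(\beta^*)\le F^{2\mu}(\bin)-F^{2\mu}(\beta^*)+\mu\|\bin-\beta^*\|_1\le27\Gamma_*\mu^2 .
\]
By \eqref{eq:comp}, $F^\mu(\beta^*)-\min F^\mu\le\frac94\Gamma_*\mu^2$. Since also $144D^2\Gamma_*\le k$, Condition \ref{cond} holds at penalty $\mu$ with $\Gamma=36\Gamma_*$. By \eqref{eq:rho}, $4\rho_k\Gamma\le N$.

Start at the smallest $\mu=2^i\lambda$, $i\ge0$, that is at least $\|A'b\|_\infty$. There the zero vector is optimal. Halve $\mu$ repeatedly, using Theorem \ref{thm} to obtain a $\mu$-good vector each time, and ask for precision $\epsilon$ when $\mu=\lambda$. There are $O(\log\Lambda)$ stages.

Taking $d=e_j$ with $j\in S$ in the compatibility condition shows that $\Gamma_*\ge1/D^2$. So the logarithm of the precision at each intermediate stage contributes only a factor $O(\log\Lambda)$. Repeating each stage $O(\log\Lambda)$ times and keeping the best output makes the total failure probability at most $0.1$. \qed

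\end{document}
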